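# Minimax-Optimal Subspace Methods for Federated Learning under Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In subspace federated learning, clients use only the projections of their stochastic gradients onto a shared random subspace of relative dimension $\rho=r/d$. For their method SSF, with all $N$ clients making $K$ gradient calls in each of $T$ rounds, Zhu, Huang, Xu and Li give the rate $O\big(1/(\rho^2T)+1/(\rho\sqrt{NKT})\big)$. We determine the optimal rate under the same assumptions, and we allow only $S\le N$ clients to take part in each round. An anchored variant of SSF attains
$$O\left(\frac{1+\sqrt{\min\{N,\rho ST\}}/S}{\rho T}+\frac1{\sqrt{\rho SKT}}\right).$$
A matching lower bound holds for all randomized algorithms that observe projected gradients, even with adaptively chosen subspaces, clients and local steps. The upper bound also improves the best rate we know of without projection, replacing $N^{2/3}/S$ by $\sqrt N/S$.

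## 1 Introduction

Federated learning trains one model on data held by many clients. When the model is large, it is attractive to restrict each round to a low-dimensional subspace. When the data are heterogeneous, client gradients must also be corrected by control variates. The SSF method of Zhu et al. [1] does both.

The guarantee in [1] leaves three questions open. First, its round complexity grows as $\rho^{-2}$, whereas a round is cheaper only by a factor $\rho$. Second, it covers only full participation. Third, it has no lower bound.

Partial participation is not settled even for $\rho=1$. Under smoothness and bounded variance alone, the best dependence on $N$ that we know of is $N^{2/3}/S$ [3]. The results that achieve $\sqrt N/S$ use exact gradients or smoothness of the sample losses [3, 6, 7].

Let $L$ be the smoothness constant, $\Delta$ the initial gap and $\sigma^2$ the gradient variance. Define
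$$N_T=\min\{N,\rho ST\},\qquad \mathcal R_T=\frac{L\Delta}{\rho T}\Big(1+\frac{\sqrt{N_T}}S\Big)+\sqrt{\frac{L\Delta\sigma^2}{\rho SKT}}.$$
This paper makes three contributions.

- **An optimal algorithm.** Anchored SSF (A-SSF) satisfies $\mathbb E\|\nabla F(\hat x)\|^2=O(\mathcal R_T)$, up to an exponentially decaying initialization term (Theorem 1 and Corollary 1). No bound on heterogeneity is assumed. For $S=N$, this saves a factor $d/r$ in both terms of the round complexity of [1].
- **A matching lower bound.** No algorithm that observes only projected gradients can improve on $\min\{L\Delta,\mathcal R_T\}$ by more than a universal constant (Theorem 2).
- **A sharper bound for SSF itself.** Without any change to that algorithm, its term $1/(\rho^2T)$ improves to $1/(\rho T)$ (Proposition 1).

| Method | Setting | Bound on $\mathbb E\lVert\nabla F\rVert^2$, initialization terms omitted |
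|---|---|---|
| SSF [1] | $S=N$ | $\frac{L\Delta}{\rho^2T}+\sqrt{\frac{L\Delta\sigma^2}{\rho^2NKT}}$ |
| SCAFFOLD [2] | $\rho=1$ | $\frac{L\Delta}{T}\big(\frac NS\big)^{2/3}+\sqrt{\frac{L\Delta\sigma^2}{SKT}}$ |
| SCAFFOLD-M [3] | $\rho=1$ | $\frac{L\Delta}{T}\big(1+\frac{N^{2/3}}S\big)+\sqrt{\frac{L\Delta\sigma^2}{SKT}}$ |
| SCALLION [5] | independent compressors, $1+\omega=1/\rho$ | $\frac{NL\Delta}{\rho ST}+\big(\frac{N^2L^2\Delta^2\sigma^2}{\rho S^3KT^2}\big)^{1/3}+\sqrt{\frac{L\Delta\sigma^2}{\rho SKT}}$ |
| **A-SSF** | all $S$ and $\rho$, $K\ge2$ | $\frac{L\Delta}{\rho T}\big(1+\frac{\sqrt{N_T}}S\big)+\sqrt{\frac{L\Delta\sigma^2}{\rho SKT}}$ |

## 2 Related Work

### 2.1 Federated Learning and Data Heterogeneity

SCAFFOLD [2] introduced client control variates, and SCAFFOLD-M [3] improved its dependence on participation through momentum. The variance-reduced method in [3] reaches $\sqrt N/S$, but it requires every sample loss to be smooth. Recent sharp rates for SCAFFOLD [4] assume Hessian similarity. We use neither assumption.

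### 2.2 Communication Compression and Error Feedback

SCALLION [5] handles unbiased compression, noise and arbitrary heterogeneity. With exact gradients and independent compressors, FRECON [6] and DASHA-PP [7] obtain a $\sqrt N/S$ dependence.

If clients compute and store unprojected stochastic gradients, error feedback can remove the compression ratio from the leading stochastic term, as in SCAFCOM [5] and NEOLITHIC [8]. That oracle is stronger than the one used by SSF, and our lower bound does not apply to it.

### 2.3 Subspace and Low-Rank Optimization Methods

GaLore [9] projects gradient matrices onto low-rank subspaces. FedSLoP [10] and SSF [1] use shared random subspaces in federated training, and both are analyzed under full participation. The control update of SSF is a sketch-and-project step of the kind used in SEGA [11].

### 2.4 Positioning of This Work

A-SSF combines the control update of [1], SVRG anchors [12], and a recursion of ZeroSARAH type [13]. Nested reference points appear in SNVRG [14]. What we add is the schedule on which the anchor moves, which stops independent gradient noise from accumulating, and its analysis under a shared projector.

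Our hard function follows the *dense weak hiding* construction of Peng, Tang and Jia [15], who proved the $\sqrt N$ lower bound for exact, unprojected finite sums. We take from them the gated chain and the idea of spreading each hidden direction over all components. The radial map comes from [16] and the Bernoulli masking from [17]. We replace the sign tables of [15] by Gaussian matrices and prove a new measurement lemma (Lemma 7). It produces the factor $1/\rho$ and accommodates noise and parallel local steps. A related dimension factor for zeroth-order oracles is proved in [18].

## 3 Methodology

### 3.1 Problem setup

We seek a stationary point of $F=\frac1N\sum_{i=1}^NF_i$. In round $t$, a cohort $\mathcal S_t$ of $S$ clients shares a matrix $P_t\in\mathbb R^{r\times d}$ with orthonormal rows. Each client in the cohort may evaluate $K$ projected stochastic gradients $P_tg_i(x;\xi)$. We write $\mathcal P_t=P_t^\top P_t$.

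The model $x$ is a vector in $\mathbb R^d$ or, as in the regression experiments of [1], a matrix with $d$ rows. Matrices carry the Frobenius norm. The matrix case is itself an instance of the vector case, with projector $I\otimes P_t$ and the same ratio $\rho$.

### 3.2 Subspace projection and backfill

Client $i$ keeps a control variate $c_i$, and the server keeps $c=\frac1N\sum_ic_i$. Every round has the following form.

**Round$(y,w,h,\beta)$.** Draw $P$ and $\mathcal S$. For $i\in\mathcal S$, let $\hat g_i(y)$ and $\hat g_i'(w)$ be independent averages of $\lfloor K/2\rfloor$ stochastic gradients at $y$ and at $w$. Return
$$v=\mathcal P\Big[(1-\beta)h+\beta c+\frac1S\sum_{i\in\mathcal S}\big(\hat g_i(y)-(1-\beta)\hat g_i'(w)-\beta c_i\big)\Big].\tag{1}$$
If $\beta>0$, afterwards set $c_i\leftarrow(I-\mathcal P)c_i+\mathcal P\hat g_i(y)$ for $i\in\mathcal S$, and update $c$ accordingly.

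**Track$(y,w,h,\beta,M)$.** Call Round$(y,w,h,\beta)$ $M$ times. Return the sum of the outputs divided by $\rho M$.

Track converts an estimate $h$ of $\nabla F(w)$ into an estimate of $\nabla F(y)$.

### 3.3 Algorithmic intuition

This subsection is motivation only. Take $\rho=1$, and suppose that each gradient step has length $\varepsilon/L$ and uses $B<N$ client contacts. Visiting all clients then takes about $N/B$ steps.

A reference gradient that is $N/B$ steps old contributes variance $(N/B)^2\varepsilon^2/B$, which forces $B\gtrsim N^{2/3}$. Updating the reference recursively at every step permits $B\approx\sqrt N$. However, it adds the noise $\sigma^2/(KB)$ about $N/B$ times.

We instead move the reference point, called the anchor, every $\tau=\sqrt{N/B}$ steps, and spend $\tau B$ contacts on each move. Noise of size $\sigma^2/(K\tau B)$ is now added only $\tau$ times, for a total of $\sigma^2/(KB)$. The distance to the anchor contributes $\tau^2\varepsilon^2/B$, which is acceptable once $B\gtrsim\sqrt N$.

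### 3.4 Main algorithm

Given a parameter $B$, set
$$\eta=\frac S{LB},\quad \beta=\min\Big\{1,\sqrt{\frac B{N_T}}\Big\},\quad T_0=\Big\lfloor\frac T4\Big\rfloor,\quad M=\min\Big\{\Big\lceil\frac B{\beta\rho S}\Big\rceil,T_0\Big\},\quad J=\Big\lfloor\frac{T_0}M\Big\rfloor.$$

**Algorithm 1 (A-SSF).** The inputs are $x^0$ and arbitrary initial controls $c_i^0$.

1. Run Track$(x^0,x^0,0,1,T_0)$ twice, and let $h_0$ be the second output. Set $w_0=x_{0,0}=x^0$.
2. For $j=0,\dots,J-1$:
   - If $j\ge1$, set $h_j=\text{Track}(w_j,w_{j-1},h_{j-1},\beta,M)$.
   - For $k=0,\dots,M-1$, set $v_{j,k}=\text{Round}(x_{j,k},w_j,h_j,0)$ and $x_{j,k+1}=x_{j,k}-\eta v_{j,k}$.
   - Set $x_{j+1,0}=x_{j,M}$ and $w_{j+1}=x_{j,k_j}$, where $k_j$ is an independent uniform index in $\{0,\dots,M-1\}$.
3. Output $\hat x$ chosen uniformly from $w_1,\dots,w_J$.

The algorithm uses at most $2T_0+2JM\le T$ rounds.

### 3.5 Complexity and practical trade-offs

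**Computation.** A participating client evaluates at most $K$ projected gradients. It uses them as two minibatches rather than as local steps. Theorem 2 shows that local steps cannot improve the worst-case rate.

**Memory.** In addition to the state of SSF, the method stores a constant number of model-sized vectors.

**Communication.** A client uploads $P(\hat g_i(y)-\hat g_i'(w))$ and $P(\hat g_i(y)-c_i)$. Every model increment lies in the current subspace. As in SSF, a client that has missed rounds must bring its model up to date.

## 4 Theory

### 4.1 Assumptions

The assumptions are those of [1], with client sampling added.

**Assumption 1.** Each $\nabla F_i$ is $L$-Lipschitz, and $F(x^0)-\inf F\le\Delta$.

**Assumption 2.** Each oracle call uses a fresh independent sample $\xi$. For every $x$, $\mathbb E\,g_i(x;\xi)=\nabla F_i(x)$ and $\mathbb E\|g_i(x;\xi)-\nabla F_i(x)\|^2\le\sigma^2$.

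**Assumption 3.** $P_t$ and $\mathcal S_t$ are independent of each other and of the past. The cohort is uniform among sets of size $S$, and $\mathbb E\,\mathcal P_t=\rho I$.

Assumption 1 implies $\|\nabla F(x^0)\|^2\le2L\Delta$.

### 4.2 Notation and parameter bounds

Put
$$\kappa=10^4,\qquad R=\rho ST,\qquad m=\rho SM,\qquad s^2=3\sigma^2/K.$$
For $K\ge2$, each minibatch has variance at most $s^2$.

Let $\mathcal C(y)=\frac1N\sum_i\|c_i-\nabla F_i(y)\|^2$, evaluated at the current controls. Let $\mathcal C_0$ be the initial value of $\mathcal C(x^0)$, and put $\Gamma=\mathcal C_0e^{-R/(5N)}$.

In Sections 4.3–4.7, Assumptions 1–3 hold, $K\ge2$, and
$$\kappa\max\{S,\sqrt{N_T}\}\le B\le R.\tag{2}$$
Then $T\ge\kappa$, so $T_0\ge T/5$. Also $T_0/2\le JM\le T_0$. Since $m\le B/\beta+S\le\sqrt2B/\beta$, we have $m^2/B^3\le2\max\{1/B,N_T/B^2\}$. Together with $B\ge\kappa$, this gives
$$\frac{m^2}{B^3}\le\frac2\kappa,\qquad\frac m{B^2}\le\frac2\kappa,\qquad\frac R{10}\le mJ\le R,\qquad\beta m\ge B\ \text{ if }J\ge2.\tag{3}$$

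For epoch $j$, define
$$G_j=\frac1M\sum_{k<M}\mathbb E\|\nabla F(x_{j,k})\|^2=\mathbb E\|\nabla F(w_{j+1})\|^2,\qquad H_j=\mathbb E\|h_j-\nabla F(w_j)\|^2,$$
$$U_j=\frac S{B\rho M}\sum_{k<M}\mathbb E\|v_{j,k}\|^2,\qquad Y_j=\frac{L^2}B\max_{0\le k,k'\le M}\mathbb E\|x_{j,k}-x_{j,k'}\|^2.$$
Let $G,H,U,Y$ be their averages over $0\le j<J$. Finally, put $Y_{-1}=0$, $Z=s^2/B$ and $W_j=L^2\mathbb E\|w_j-w_{j-1}\|^2$. All these quantities are finite, by induction over the rounds.

### 4.3 Gradient and variance bounds

**Lemma 1 (One round).** Let $y,w,h$ be determined by the past, and put $e=h-\nabla F(w)$. For any $\beta\in[0,1]$, conditionally on the past, the vector (1) satisfies
$$\mathbb Ev=\rho\big(\nabla F(y)+(1-\beta)e\big),$$
$$\mathbb E\|v\|^2\le2\rho\Big[\|\nabla F(y)\|^2+(1-\beta)^2\|e\|^2+\frac{L^2\|y-w\|^2+\beta^2\mathcal C(y)+s^2}S\Big].$$

*Proof.* Let $z$ be the bracket in (1). The query points are fixed before $P$ is drawn, so $z$ is independent of $P$. Hence $\mathbb Ev=\rho\,\mathbb Ez$ and $\mathbb E\|v\|^2=\rho\,\mathbb E\|z\|^2$.

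Put $a_i=(1-\beta)(\nabla F_i(y)-\nabla F_i(w))+\beta(\nabla F_i(y)-c_i)$, and let $\bar a$ be the mean of the $a_i$. Then
$$z=\big[\nabla F(y)+(1-\beta)e\big]+\frac1S\sum_{i\in\mathcal S}(a_i-\bar a)+\zeta,$$
where, given $\mathcal S$, the noise $\zeta$ is centered with variance at most $2s^2/S$. The three terms are orthogonal in $L^2$. The middle term is centered, with second moment at most
$$\frac1{SN}\sum_i\|a_i\|^2\le\frac2S\big(L^2\|y-w\|^2+\beta^2\mathcal C(y)\big).$$
Adding the three second moments proves the claim. ∎

### 4.4 Drift bound in the subspace

**Lemma 2 (Drift).** We have
$$\sum_{j=1}^{J-1}W_j\le4JBY,\qquad U\le\frac2\kappa(G+H)+8Y+2Z,\qquad Y\le\frac8\kappa(G+H+U).$$

*Proof.* **Step 1: Distance to the anchor.** For $j\ge1$, the anchor $w_j$ is an independently chosen iterate of epoch $j-1$, and that epoch ends at $x_{j,0}$. Also $w_0=x_{0,0}$. Passing through $x_{j,0}$ gives
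$$L^2\mathbb E\|x_{j,k}-w_j\|^2\le2B(Y_j+Y_{j-1}).$$
Averaging over $k$ yields $W_{j+1}\le2B(Y_j+Y_{j-1})$, which proves the first claim. Lemma 1 with $\beta=0$ yields
$$U_j\le\frac{2S}B(G_j+H_j)+4(Y_j+Y_{j-1})+2Z,$$
which proves the second.

**Step 2: Movement within an epoch.** Split each $v_{j,l}$ into its conditional mean $\rho(\nabla F(x_{j,l})+h_j-\nabla F(w_j))$ and a martingale difference. Apply Cauchy–Schwarz to the means and orthogonality to the differences:
$$\mathbb E\|x_{j,k}-x_{j,k'}\|^2\le4\eta^2\rho^2M^2(G_j+H_j)+2\eta^2\sum_{l<M}\mathbb E\|v_{j,l}\|^2.$$
Since $L\eta=S/B$, it follows that
$$Y_j\le\frac{4m^2}{B^3}(G_j+H_j)+\frac{2m}{B^2}U_j.$$
The third claim now follows from (3). ∎

### 4.5 Progress of the descent rounds

**Lemma 3 (Descent).** $G\le20BL\Delta/R+H+U$.

*Proof.* Use smoothness, Lemma 1, and the inequality $\langle a,a+e\rangle\ge\frac12\|a\|^2-\frac12\|e\|^2$:
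$$\mathbb EF(x_{j,k+1})\le\mathbb EF(x_{j,k})-\frac{\eta\rho}2\mathbb E\|\nabla F(x_{j,k})\|^2+\frac{\eta\rho}2H_j+\frac{L\eta^2}2\mathbb E\|v_{j,k}\|^2.$$
Sum over $j$ and $k$, and divide by $\eta\rho JM/2=mJ/(2LB)$. This gives $G\le2BL\Delta/(mJ)+H+U$. Finally, $mJ\ge R/10$. ∎

### 4.6 Control variate contraction and anchor error

**Lemma 4 (One tracking call).** Consider Track$(y,w,h,\beta,n)$ with any $\beta\in(0,1]$. Let $C=\mathbb E\,\mathcal C(y)$ at the start of the call, and put $e=h-\nabla F(w)$. After $l$ rounds,
$$\mathbb E\,\mathcal C(y)\le C\exp(-l\rho S/N)+s^2.\tag{4}$$
The output $h^+$ satisfies
$$\begin{aligned}\mathbb E\|h^+-\nabla F(y)\|^2\le{}&(1-\beta)^2\mathbb E\|e\|^2+\frac2{\rho n}\,\mathbb E\big[\|\nabla F(y)\|^2+(1-\beta)^2\|e\|^2\big]\\&+\frac2{\rho Sn}\big[L^2\mathbb E\|y-w\|^2+\beta^2C+2s^2\big].\end{aligned}\tag{5}$$

*Proof.* The new control error of a sampled client is the orthogonal sum
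$$(I-\mathcal P)(c_i-\nabla F_i(y))+\mathcal P(\hat g_i(y)-\nabla F_i(y)).$$
Put $q=\rho S/N$. One round therefore replaces $\mathbb E\,\mathcal C(y)$ by at most $(1-q)\mathbb E\,\mathcal C(y)+qs^2$. Iterating gives (4).

By Lemma 1, $h^+-\nabla F(y)$ equals $(1-\beta)e$ plus an average of $n$ martingale differences. Each difference has second moment at most $\rho^{-2}\mathbb E\|v\|^2$. Bounding this by Lemma 1 and (4) gives (5). ∎

**Lemma 5 (Anchor error).** We have $H_0\le\frac{10}R(2SL\Delta+\Gamma+3s^2)$ and
$$H\le H_0+\frac2\kappa(G+H)+296Y+76Z+\frac{120\Gamma}R.$$

*Proof.* **Step 1: Initialization.** The two initial calls consist of consecutive rounds at $x^0$. By (4), $\mathbb E\,\mathcal C(x^0)\le\Gamma+s^2$ at the end of each. The bound on $H_0$ is then (5) with $\beta=1$ and $n=T_0$. If $J=1$, then $H=H_0$ and we are done. Assume $J\ge2$, so that $\beta m\ge B$.

**Step 2: Controls across epochs.** For $j\ge1$, let $C_j=\mathbb E\,\mathcal C(w_j)$ at the start of the call that computes $h_j$. Put $\lambda=\exp(-m/(2N))$. Minkowski's inequality, smoothness and (4) give
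$$\sqrt{C_1}\le\sqrt\Gamma+s+\sqrt{W_1},\qquad\sqrt{C_j}\le\lambda\sqrt{C_{j-1}}+s+\sqrt{W_j}\quad(j\ge2).$$
Hence
$$\sqrt{C_j}\le\lambda^{j-1}\sqrt\Gamma+\sum_{l=1}^j\lambda^{j-l}\big(s+\sqrt{W_l}\big).$$
Using $J\le R/m$, $m\ge B/\beta$ and $\beta^2N_T\le B$, we obtain
$$\Lambda:=\sum_{l=0}^{J-1}\lambda^l\le\min\Big\{J,\,1+\frac{2N}m\Big\}\le1+\frac{2N_T}m\le\frac3\beta.$$
In the rest of the proof, sums run over $1\le j<J$. Young's convolution inequality gives $\sum C_j\le2\Lambda\Gamma+4\Lambda^2(Js^2+\sum W_j)$. Therefore
$$\beta^2\sum C_j\le6\beta\Gamma+36\Big(Js^2+\sum W_j\Big).\tag{6}$$

**Step 3: The anchor recursion.** By (5),
$$H_j\le(1-\beta)H_{j-1}+\frac2m\big[S(G_{j-1}+H_{j-1})+W_j+\beta^2C_j+2s^2\big].$$
Unroll this recursion, average over the epochs, and insert (6):
$$H\le H_0+\frac2{\beta m}\Big[S(G+H)+\frac{37}J\sum W_j+38s^2\Big]+\frac{12\Gamma}{mJ}.$$
The claim follows from $\beta m\ge B$, $\sum W_j\le4JBY$ and $mJ\ge R/10$. ∎

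### 4.7 Main convergence theorem

**Theorem 1 (Convergence of A-SSF).** Suppose Assumptions 1–3 hold, $K\ge2$, and $B$ satisfies (2). Then
$$\mathbb E\|\nabla F(\hat x)\|^2\le\frac{41BL\Delta}{\rho ST}+\frac{1300\,\sigma^2}{KB}+\frac{520\,\mathcal C_0}{\rho ST}\exp\Big(-\frac{\rho ST}{5N}\Big).$$

*Proof.* The left side equals $G$. Put $X=G+H+U$. Lemma 2 gives $Y\le8X/\kappa$, so Lemmas 2 and 5 yield
$$U\le\frac{66}\kappa X+2Z,\qquad H\le H_0+\frac{2370}\kappa X+76Z+\frac{120\Gamma}R.$$
By Lemma 3,
$$X\le\frac{20BL\Delta}R+2H+2U\le\frac{20BL\Delta}R+2H_0+\frac{4872}\kappa X+156Z+\frac{240\Gamma}R.$$
Since $4872/\kappa<1/2$,
$$X\le\frac{40BL\Delta}R+4H_0+312Z+\frac{480\Gamma}R.$$
By Lemma 5 and (2), $4H_0\le BL\Delta/R+40\Gamma/R+120Z$. Finally, $432Z=1296\sigma^2/(KB)$. ∎

### 4.8 Tuned-parameter corollary

**Corollary 1.** Suppose Assumptions 1–3 hold and $K\ge2$. Take
$$B=\max\Big\{\kappa S,\ \kappa\sqrt{N_T},\ \sigma\sqrt{R/(KL\Delta)}\Big\}.$$
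Run A-SSF if $B\le R$, and output $x^0$ otherwise. For every $T\ge1$,
$$\mathbb E\|\nabla F(\hat x)\|^2=O\Big(\min\{L\Delta,\mathcal R_T\}+\frac{\mathcal C_0}{\rho ST}e^{-\rho ST/(5N)}\Big).$$
In particular, $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon^2$ is reached within
$$O\left(\frac1\rho\left[\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\sqrt N}S\Big)+\frac{L\Delta\sigma^2}{SK\varepsilon^4}+\frac NS\log\Big(1+\frac{\mathcal C_0}{N\varepsilon^2}\Big)\right]\right)$$
rounds. The implied constants are universal.

*Proof.* We have $\sigma^2/(KB)\le BL\Delta/R\le\kappa\mathcal R_T$. If $B\le R$, then also $BL\Delta/R\le L\Delta$, and Theorem 1 applies. If $B>R$, then $\|\nabla F(x^0)\|^2\le2L\Delta\le2\kappa\mathcal R_T$.

For the round complexity, put $a=R/(5N)$. The initialization term equals $\mathcal C_0/(5Nae^a)$, and $ae^a\ge e^a-1$. ∎

### 4.9 A sharper bound for unmodified SSF

With $S=N$ and $c^t=\frac1N\sum_ic_i^t$, a round of SSF [1] starts from $y_i^0=x^t$ and performs
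$$y_i^{k+1}=y_i^k-\eta_l\mathcal P_t(g_i^k-c_i^t+c^t),\qquad g_i^k=g_i(y_i^k;\xi_i^k),\qquad\bar g_i=\frac1K\sum_{k<K}g_i^k,$$
$$c_i^{t+1}=(I-\mathcal P_t)c_i^t+\mathcal P_t\bar g_i,\qquad x^{t+1}=x^t-\frac{\tilde\eta}N\sum_i\mathcal P_t\bar g_i.$$

Let $\varsigma$ satisfy $\mathbb E\|\mathcal P_t(g_i^k-\nabla F_i(y_i^k))\|^2\le\rho\varsigma^2$ at every step. The value $\varsigma^2=\sigma^2/\rho$ is always valid. The value $\varsigma=\sigma$ is valid if $K=1$, or if each client's noise covariance is dominated by a fixed matrix of trace $\sigma^2$. The distinction arises because the local iterates of SSF depend on $P_t$, whereas the query points of A-SSF do not.

**Proposition 1.** Suppose Assumptions 1–3 hold with $S=N$. If $\tilde\eta\le1/(12L)$ and $(KL\eta_l)^2\le\rho L\tilde\eta/(5N)$, then SSF satisfies
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(x^t)\|^2\le\frac{4\Delta}{\rho\tilde\eta T}+\frac{35L\tilde\eta\varsigma^2}{NK}+\frac{\mathcal C_0}{NT}.$$
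Optimizing $\tilde\eta$ gives $O\Big(\frac{L\Delta}{\rho T}+\sqrt{\frac{L\Delta\varsigma^2}{\rho NKT}}+\frac{\mathcal C_0}{NT}\Big)$.

*Proof.* Put $b=L\tilde\eta$, $z=\varsigma^2/K$ and $\alpha=(KL\eta_l)^2/\rho\le b/(5N)\le1/60$. Define
$$\gamma_t=\mathbb E\|\nabla F(x^t)\|^2,\qquad\chi_t=\frac1N\sum_i\mathbb E\|c_i^t-\nabla F_i(x^t)\|^2,\qquad\delta_t=\frac{L^2}{\rho N}\sum_i\max_{k<K}\mathbb E\|y_i^k-x^t\|^2.$$
Write $\gamma,\chi,\delta$ for their averages over $t<T$.

**Step 1: Movement.** Split $g_i^k$ into $\nabla F_i(x^t)$, the difference $\nabla F_i(y_i^k)-\nabla F_i(x^t)$, and noise. The projected noises are orthogonal in $L^2$. Moreover, $\frac1N\sum_i\mathbb E\|\nabla F_i(x^t)-c_i^t+c^t\|^2\le\gamma_t+\chi_t$. Hence
$$\delta_t\le3\alpha\rho(\gamma_t+\chi_t+\delta_t+z),\qquad L^2\mathbb E\|x^{t+1}-x^t\|^2\le3b^2\rho(\gamma_t+\delta_t+z/N).$$
The first inequality implies $\delta\le4\alpha(\gamma+z+\rho\chi)$.

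**Step 2: Controls.** By Pythagoras,
$$\frac1N\sum_i\mathbb E\|c_i^{t+1}-\nabla F_i(x^t)\|^2\le(1-\rho)\chi_t+2\rho(\delta_t+z).$$
Young's inequality with weights $1+\rho/2$ and $1+2/\rho\le3/\rho$ then gives
$$\chi_{t+1}\le(1-\rho/2)\chi_t+3\rho(\delta_t+z)+9b^2(\gamma_t+\delta_t+z).$$
Averaging yields $\rho\chi\le2\mathcal C_0/T+6(\delta+z)+\frac18(\gamma+\delta+z)$. Substituting into Step 1 and absorbing $\delta$, we get
$$\delta\le\alpha(9\gamma+57z+16\mathcal C_0/T).$$

**Step 3: Descent.** Since $\mathbb E\|\mathcal P_t\nabla F(x^t)\|^2=\rho\gamma_t$, Young's inequality gives
$$\mathbb E\langle\nabla F(x^t),x^{t+1}-x^t\rangle\le-\tfrac12\tilde\eta\rho(\gamma_t-\delta_t).$$
Smoothness, Step 1 and telescoping now yield
$$\frac34\gamma\le\frac{2\Delta}{\rho\tilde\eta T}+\frac54\delta+\frac{3bz}N.$$
Insert the bound from Step 2 and use $\alpha\le b/(5N)\le1/(60N)$. ∎

## 5 A Matching Lower Bound

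### 5.1 Algorithm class and statement

Take $x^0=0$. A *subspace protocol* is any measurable randomized algorithm of the following form.

- It knows all problem parameters and receives every $\nabla F_i(0)$ for free.
- In each round it chooses $P_t\in\mathbb R^{r\times d}$ and a cohort of $S$ clients, using all earlier replies.
- Each chosen client makes up to $K$ successive queries $x$ and receives $P_tg_i(x;\xi)$. A query may depend on all replies from earlier rounds and on that client's own replies in the current round.
- After $T$ rounds it outputs any function $\hat x$ of its random seed and all replies.

There is no restriction on communication or memory. SSF and A-SSF are subspace protocols.

**Theorem 2 (Lower bound).** There is a universal $c>0$ with the following property. Let $N\ge2$, $1\le S\le N$, $K,T\ge1$, $1\le r\le d$, $L,\Delta>0$ and $\sigma\ge0$. For matrix models with $d$ rows and a sufficiently large number of columns, every subspace protocol has an instance satisfying Assumptions 1 and 2 on which
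$$\mathbb E\|\nabla F(\hat x)\|^2\ge c\min\{L\Delta,\mathcal R_T\}.$$

Thus Corollary 1 is optimal whenever $\mathcal C_0=O(L\Delta)$, and in particular when $c_i^0=\nabla F_i(0)$. If $K=1$, a protocol can simulate $K=2$ by using each cohort and projector twice. The minimax rate of subspace protocols is therefore $\Theta(\min\{L\Delta,\mathcal R_T\})$ for every $K\ge1$.

Apart from the problem parameters and $R=\rho ST$, the notation below is local to this section.

### 5.2 The hard instance

Fix integers $2\le n\le N$, $J\ge2$ and $D\ge1$, and a probability $p\in(0,1]$. Split the clients into $n$ groups of sizes $N_g\ge N/(2n)$. The model is $x=(x_1,\dots,x_J)$, with blocks $x_j\in\mathbb R^{d\times D}$.

Let $A_1,\dots,A_J\in\mathbb R^{nd\times D}$ have independent $\mathcal N(0,1.1/(dD))$ entries. View $A_j$ as a stack of $n$ matrices $a_{j,g}\in\mathbb R^{d\times D}$. With $\Sigma=n^{-1/2}[I_d\ \cdots\ I_d]$, put
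$$u_j=\Sigma A_j,\qquad b_{j,i}=\frac N{N_g\sqrt n}\,a_{j,g}\quad\text{for client $i$ in group $g$}.$$
Then $\frac1N\sum_ib_{j,i}=u_j$.

Let $\mathcal G$ be the event that $\frac1dI\preceq A_jA_j^\top\preceq\frac{1.2}dI$ for all $j$. By the law of large numbers, $\Pr(\mathcal G)\to1$ as $D\to\infty$. On $\mathcal G$ we have $1\le\|u_j\|\le1.1$ and $\|b_{j,i}\|\le3\sqrt n$.

Define $\pi(y)=y/\omega$, where $\omega=\sqrt{1+\|y\|^2}$. Its derivative is
$$\pi'(y)b=\big(b-\langle\pi(y),b\rangle\pi(y)\big)/\omega.\tag{7}$$
Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0.8]$ and $1$ on $[0.9,\infty)$. Put $\theta_0\equiv1$ and $\theta_j(x)=\langle u_j,\pi(x_j)\rangle$. Define
$$\Phi_i(x)=\frac{\|x\|^2}{400}-\sum_{j=1}^J\psi(\theta_{j-1}(x))\big(2+\langle b_{j,i},\pi(x_j)\rangle\big),\qquad\Phi=\frac1N\sum_i\Phi_i.$$

**The oracle.** Given $x$, let $j\in\{1,\dots,J+1\}$ be the largest index with $\theta_{j-1}(x)>0.8$. The oracle returns $\nabla\Phi_i(x)$ with one change. If $j\le J$, the term $-\psi(\theta_{j-1})\pi'(x_j)b_{j,i}$ in block $j$ is multiplied by $\xi/p$, where $\xi\sim\mathrm{Bernoulli}(p)$.

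**Lemma 6 (Properties of the instance).** On $\mathcal G$, the following hold.

1. Each $\Phi_i$ is $C_*\sqrt n$-smooth for a universal $C_*$, and $\Phi(0)-\inf\Phi\le4J$.
2. The oracle is unbiased, with variance at most $9n(1-p)/p$.
3. If $\theta_J(x)\le0.9$, then $\|\nabla\Phi(x)\|\ge1/250$.

*Proof.* By (7), $\|\pi\|\le1$, $\|\pi'\|_{\rm op}\le1$, and $\pi'$ is $3$-Lipschitz. Each summand of $\Phi_i$ thus has Hessian norm $O(\sqrt n)$ and involves at most two adjacent blocks. Summing separately over even and odd $j$ proves smoothness. The gap bound follows from $\Phi(0)=-2$ and $\Phi\ge-3.1J$. Part 2 follows from $\|b_{j,i}\|\le3\sqrt n$.

For part 3, take the first $j\ge1$ with $\theta_j\le0.9$, and put $y=x_j$. Since $\psi(\theta_{j-1})=1$,
$$\nabla_{x_j}\Phi=\frac y{200}-\alpha\,\pi'(y)u_j,\qquad\alpha=1+\psi'(\theta_j)(2+\theta_{j+1})\ge1,$$
with $\alpha=1$ if $j=J$. The map $\pi'(y)$ scales the direction of $y$ by $\omega^{-3}$ and its orthogonal complement by $\omega^{-1}$.

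If $\|y\|\le3$, this gradient block has norm at least $10^{-3/2}-3/200>1/250$.

If $\|y\|>3$, the cosine of the angle between $u_j$ and $y$ is $\theta_j/(\|u_j\|\|\pi(y)\|)\le\sqrt{0.9}$. Applying $\pi'(y)$ to $u_j$ preserves the sign of this cosine and does not increase its absolute value. The block therefore has norm at least $\sqrt{0.1}\,\|y\|/200>1/250$. ∎

### 5.3 What projected gradients reveal

The *level-$\ell$ oracle* is obtained by replacing $\theta_j$ with the constant $0$ for every $j>\ell$. It agrees with the true oracle at every point satisfying
$$\theta_j(x)\le0.8\quad\text{for all }j>\ell.\tag{8}$$
Its replies do not involve $A_j$ for $j>\ell+1$. By (7), its projected reply to a client in group $g$ involves $A_{\ell+1}$ only through
$$\langle a_{\ell+1,g},\pi(x_{\ell+1})\rangle\qquad\text{and, if }\xi=1,\qquad P_ta_{\ell+1,g}.\tag{9}$$
The free initial gradients involve only $A_1$.

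Define an *ideal run* of the protocol as follows. Start at level $\ell=1$ with a counter equal to $0$, and put
$$h=\lfloor n/(2\rho)\rfloor\ge n/(4\rho).$$
In each round, answer all queries with the level-$\ell$ oracle. Call a group *exposed* in that round if one of its clients drew $\xi=1$. After the round, add the number of exposed groups to the counter. If the counter is now at least $h$, reset it to $0$ and increase $\ell$ by one. Stop if $\ell=J$.

**Lemma 7 (No early alignment).** For $D$ large enough, independently of the protocol, the following event has probability at least $3/4$. The event $\mathcal G$ holds, and every query or output of the ideal run made at a level $\ell<J$ satisfies (8).

*Proof.* Fix $j\ge2$ and a target, which is either the output or the $k$th query of client $i$ in round $t$. Write $A=A_j$. Condition on the seed, the coins $\xi$, and all the other matrices.

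**Step 1: Simulation by linear measurements.** To determine the target point $x$, simulate all earlier rounds. If the target is a query, also simulate that client's preceding queries in round $t$. Abandon the simulation if the level reaches $j$ or the target query is not made, since there is then nothing to prove.

By (9), the simulation needs only two kinds of measurements of $A$.

- A *right measurement* reveals $Av$ for some $v\in\mathbb R^D$. Measuring the $d$ rows of the $j$th block of a query determines the scalar in (9).
- A *left measurement* reveals $q^\top A$ for some $q\in\mathbb R^{nd}$ supported on one group. The matrix $P_ta_{j,g}$ consists of $r$ such measurements.

At the end, also take right measurements along the rows of the target block $x_j$. There are at most $Q=d(SKT+1)$ right measurements in total. Orthonormalize their vectors in order, obtaining the columns $v_1,v_2,\dots$ of a matrix $V$.

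Let $\Pi$ be the orthogonal projector onto the span of the left vectors. It is block diagonal with respect to the groups. Left measurements occur only at level $j-1$. If the simulation is not abandoned, they arise from at most $h-1$ earlier exposures and from the target client's own group in the current round. Hence $\operatorname{rank}\Pi\le hr\le nd/2$, and block diagonality gives
$$\|\Sigma\Pi\|_F^2=\frac{\operatorname{rank}\Pi}n\le\frac d2.\tag{10}$$

**Step 2: Right measurements reveal little.** After adaptively chosen linear measurements of an isotropic Gaussian, the component orthogonal to the measured functionals remains a centered isotropic Gaussian with the same variance. This follows by induction on the number of measurements.

Let $\Pi_l$ be the left projector at the moment $v_l$ is measured. For $q\perp\operatorname{range}\Pi_l$, the functional $A\mapsto q^\top Av_l$ is orthogonal to all earlier measurements. The conditional expectation of $\|(I-\Pi_l)Av_l\|^2$ is therefore at most $1.1n/D$. Since $\Pi\succeq\Pi_l$,
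$$\mathbb E\|(I-\Pi)AV\|_F^2\le\frac{1.1\,nQ}D.\tag{11}$$

**Step 3: Bounding the alignment.** We have $\pi(x_j)=\pi(x_j)VV^\top$, $\|\pi(x_j)\|\le1$ and $\|\Sigma\|_{\rm op}=1$. On $\mathcal G$, inequality (10) therefore gives
$$\theta_j(x)\le\|\Sigma\Pi\|_F\|A\|_{\rm op}+\|(I-\Pi)AV\|_F\le\sqrt{0.6}+\|(I-\Pi)AV\|_F.$$
Here $\sqrt{0.6}<0.78$. By (11) and Markov's inequality, the last term exceeds $0.02$ with probability at most $2750\,nQ/D$. There are at most $J(NKT+1)$ choices of $j$ and target. A union bound, with $D$ large, completes the proof. ∎

### 5.4 Proof of Theorem 2

**Step 1: The chain is not finished.** The expected number of exposed groups in a round is at most $\mu=\min\{n,S,SKp\}$. Choose
$$J=1+\lceil16\rho T\mu/n\rceil\le18\max\{1,\rho T\mu/n\}.$$
Reaching level $J$ requires at least $h(J-1)\ge4T\mu$ exposures. By Markov's inequality, this has probability at most $1/4$.

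So, with probability at least $1/2$, the event of Lemma 7 holds and the level stays below $J$. In that case, induction over the queries shows that the true and ideal runs coincide. In particular, $\theta_J(\hat x)\le0.8$.

By Fubini's theorem and Lemma 6, there is a fixed realization of the matrices in $\mathcal G$ for which $\|\nabla\Phi(\hat x)\|\ge1/250$ with probability at least $1/2$.

**Step 2: Scaling.** For $\epsilon>0$, put $a=\epsilon C_*\sqrt n/L$ and $F_i(x)=\epsilon a\,\Phi_i(x/a)$. Scale the oracle in the same way. A protocol for these functions is a protocol for the $\Phi_i$, so Step 1 gives an instance with
$$\mathbb E\|\nabla F(\hat x)\|^2\ge\frac{\epsilon^2}{2\cdot250^2}.$$
Each $F_i$ is $L$-smooth, and the gap is at most $4J\epsilon a$. With $c_0=1/(72C_*)$, Assumptions 1 and 2 hold provided that
$$\epsilon^2\sqrt n\,\max\Big\{1,\frac{\rho T\mu}n\Big\}\le c_0L\Delta,\qquad9n\epsilon^2\,\frac{1-p}p\le\sigma^2.\tag{12}$$

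**Step 3: Three choices of parameters.**

1. Take $n=2$ and $p=1$. Then $\mu\le2$, and (12) allows $\epsilon^2\asymp L\Delta\min\{1,1/(\rho T)\}$.
2. If $R\ge2$, take $n=\lfloor N_T\rfloor$ and $p=1$. Then $2\le n\le R$ and $\mu\le S$, so the maximum in (12) is at most $R/n$. This allows $\epsilon^2\asymp L\Delta\sqrt{N_T}/R$. If $R<2$, the first choice already gives $\epsilon^2\asymp L\Delta$.
3. If $\sigma>0$, take $n=2$ and $p=\min\{1,18\epsilon^2/\sigma^2\}$. The variance condition holds, and $\rho T\mu/n\le9RK\epsilon^2/\sigma^2$. This allows $\epsilon^2\asymp\min\{L\Delta,\sqrt{L\Delta\sigma^2/(RK)}\}$.

The largest of these values is at least a universal multiple of $\min\{L\Delta,\mathcal R_T\}$. ∎

## 6 Conclusion

Under smoothness and bounded variance, the minimax rate of federated optimization with projected gradients is $\min\{L\Delta,\mathcal R_T\}$, apart from the cost of initialization. The worst-case price of an $r$-dimensional subspace is a factor $d/r$ in rounds, and adaptive subspaces or local steps cannot reduce it. Partial participation contributes $\sqrt N/S$, even when the gradients are noisy and the sample losses are not smooth.

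The results have four limitations.

- The lower bound uses matrix models with many columns. It does not address a Haar projector acting on a single column.
- The optimal rate for $K=1$ with compulsory fresh sampling of $S<N$ clients is not determined here.
- The lower bound does not cover clients that compute unprojected gradients.
- The constants are not optimized, and we report no experiments.
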